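# A Short Proof That the 1/3-Mixture Is Minimax Optimal over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes mixtures with a symmetric Dirichlet prior are an inexpensive substitute for the normalized maximum likelihood distribution in coding and prediction. Jääsaari, Leppä-aho, Silander and Roos showed that, among these mixtures, the one with hyperparameter $1/3$ has the least worst-case regret when the alphabet size $m$ and the sample size $n>2$ satisfy $m>\frac52n+\frac4{n-2}+\frac32$. We give a short proof of their theorem under the weaker assumption $m\ge\frac52n$. It uses the binomial theorem, one elementary derivative and Jensen's inequality, and involves no special functions. The proof also produces a finite sum that determines exactly when $1/3$ is optimal. The critical ratio $m/n$ tends to approximately $2.139$.

**Keywords:** minimax regret, Bayes mixture, Dirichlet prior, large alphabet, universal coding

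## 1. Introduction

Consider a forecaster who sees symbols $x_1,\ldots,x_n$ from the alphabet $\{1,\ldots,m\}$ one at a time and announces a distribution for each symbol before it is revealed. The forecasts multiply to a joint probability $q(x^n)$. The quantity $-\log q(x^n)$ is both the total log loss and, up to rounding, the length of a codeword for $x^n$. All logarithms below are natural.

If symbol $j$ appears $n_j$ times, the memoryless source that fits $x^n$ best gives it probability $\prod_j(n_j/n)^{n_j}$, where $0^0=1$. The forecaster's regret against this source is

$$\operatorname{regret}(q,x^n)=\log\frac{\prod_{j=1}^m(n_j/n)^{n_j}}{q(x^n)}.$$

The normalized maximum likelihood distribution has the smallest possible worst-case regret (Shtarkov, 1987), but its forecasts are expensive to compute. The Bayes mixture $p_{B,\alpha}$ with prior $\mathrm{Dir}(\alpha,\ldots,\alpha)$ forecasts by adding $\alpha>0$ to every count and normalizing. This raises the question of which $\alpha$ is best in the worst case.

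Jääsaari et al. (2018, Theorem 6) answered the question for large alphabets. They proved that $\alpha=1/3$ is optimal if

$$n>2\ \text{ and }\ m>\frac52n+\frac4{n-2}+\frac32,\qquad\text{or}\qquad n\in\{1,2\}\ \text{ and }\ m\ge2.\tag{1}$$

Their proof, the only earlier one we know of, goes through five lemmas and relies on estimates for the gamma function and its logarithmic derivatives. Our proof needs one lemma, a small refinement of the textbook argument that $e<3$. The resulting statement (Theorem 2) covers every pair $(n,m)$ in (1).

Section 2 reviews earlier choices of the hyperparameter and gives the entire proof. Section 3, which is not needed for that proof, finds the exact range in which $1/3$ is optimal. Section 4 compares the new argument with the original.

## 2. Main result

For a fixed alphabet and long sequences, the classical hyperparameter is $\alpha=1/2$ (Krichevsky and Trofimov, 1981). This mixture becomes asymptotically minimax once the prior is given extra mass near the boundary of the simplex (Xie and Barron, 2000), or once $\alpha$ is lowered by a suitable term of order $1/\log n$ (Watanabe and Roos, 2015).

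For large alphabets, Jääsaari et al. (2018) identified two sequences that are both worst-case at $\alpha=1/3$. One has no repeated symbol and rules out smaller $\alpha$. The other consists of pairs and rules out larger $\alpha$. We take these two sequences from their work and replace the analysis of them.

Multiplying the $n$ forecasts of the mixture gives the standard formula

$$p_{B,\alpha}(x^n)=\frac{\prod_{j=1}^m\prod_{i=0}^{n_j-1}(\alpha+i)}{\prod_{i=0}^{n-1}(m\alpha+i)}.$$

We put $t=1/\alpha$ and multiply each of the $n$ factors in the numerator and in the denominator by $t$. This yields

$$\operatorname{regret}(p_{B,1/t},x^n)=\sum_{i=0}^{n-1}\log\frac{m+it}{n}+\sum_{j=1}^m\log w_{n_j}(t),\qquad w_k(t)=\frac{k^k}{\prod_{i=0}^{k-1}(1+it)}.\tag{2}$$

The first three weights are $w_0(t)=w_1(t)=1$ and $w_2(t)=4/(1+t)$. They coincide at $t=3$, and at that point no other weight exceeds them:

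**Lemma 1** *For every integer $k\ge0$ we have $w_k(3)\le1$.*

**Proof** Let $k\ge1$ and expand $(1+1/k)^k=\sum_{j=0}^k\binom kjk^{-j}$. The terms with $j=0$ and $j=1$ equal $1$. For $1\le j<k$, the ratio of term $j+1$ to term $j$ is $\frac{k-j}{(j+1)k}\le\frac{k-1}{2k}$. Comparison with a geometric series gives

$$\Bigl(1+\frac1k\Bigr)^k\le1+\frac1{1-\frac{k-1}{2k}}=\frac{3k+1}{k+1},\qquad\text{that is,}\qquad\frac{w_{k+1}(3)}{w_k(3)}=\frac{(k+1)^{k+1}}{k^k(3k+1)}\le1.$$

Since $w_0(3)=w_1(3)=1$, the lemma follows. ■

The theorem can now be read off from (2).

**Theorem 2** *Let $n,m$ be positive integers with $m\ge\frac52n$, or with $n\le2\le m$. Then $\alpha=1/3$ minimizes $\max_{x^n}\operatorname{regret}(p_{B,\alpha},x^n)$ over $\alpha>0$. If $n\ge2$, it is the only minimizer.*

**Proof** If $n=1$, the regret is $\log m$ for every $\alpha$, so let $n\ge2$. By (2), a sequence in which $d$ symbols appear twice and $n-2d$ symbols appear once has regret

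$$g_d(t)=\sum_{i=0}^{n-1}\log\frac{m+it}{n}+d\log\frac4{1+t}.\tag{3}$$

As $m\ge n$, such a sequence exists for each $d=0,\ldots,\lfloor n/2\rfloor$. The value $g_d(3)$ does not depend on $d$, and by Lemma 1 it is the worst-case regret at $t=3$. It therefore suffices to find, for each $t\ne3$, a $d$ with $g_d(t)>g_d(3)$.

For $t>3$ take $d=0$, since $g_0$ is strictly increasing.

For $0<t<3$ take $d=\lfloor n/2\rfloor$. When $0<i<m$, the fraction $\frac{i(1+t)}{m+it}=1-\frac{m-i}{m+it}$ is strictly increasing in $t$, so

$$(1+t)\,g_d'(t)=\sum_{i=1}^{n-1}\frac{i(1+t)}{m+it}-d<\sum_{i=1}^{n-1}\frac{4i}{m+3i}-d.$$

Hence $g_d$ is strictly decreasing on $(0,3]$, as required, provided that

$$S(n,m):=\sum_{i=1}^{n-1}\frac{4i}{m+3i}\le\Bigl\lfloor\frac n2\Bigr\rfloor.\tag{4}$$

For $n=2$ this reads $4/(m+3)\le1$, which is true. Otherwise $m\ge\frac52n$. The summand is concave in $i$ and the indices have mean $n/2$, so Jensen's inequality gives

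$$S(n,m)\le(n-1)\,\frac{2n}{m+\frac32n}\le\frac{n-1}2\le\Bigl\lfloor\frac n2\Bigr\rfloor.\qquad\blacksquare$$

Every pair in (1) satisfies the hypothesis of Theorem 2, so the theorem of Jääsaari et al. (2018) is proved in full.

## 3. Properties of the alphabet size threshold

Jääsaari et al. (2018) observed numerically that the least ratio $m/n$ at which $1/3$ is optimal has a limit between $2.1$ and $2.2$. Here we show that condition (4) is exact and use it to identify the limit.

### 3.1. Exact characterization

We need a description of the worst-case sequences at $\alpha=1/3$ for all alphabet sizes. For $m\ge n$ it is due to Jääsaari et al. (2018, Lemma 2). The reduction to nearly equal counts appears in Watanabe and Roos (2015, Lemma 5). We include a direct proof.

**Lemma 3** *Let $x^n$ maximize $\operatorname{regret}(p_{B,1/3},x^n)$. If $n\le2m$, all counts of $x^n$ are at most $2$. If $n>2m$, any two of its $m$ counts differ by at most $1$.*

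**Proof** Write $\rho_k=w_{k+1}(3)/w_k(3)=(k+1)^{k+1}/(k^k(3k+1))$. For real $k\ge1$, the trapezoidal upper bound on $\int_k^{k+1}du/u$ gives

$$\frac{d}{dk}\log\rho_k=\log\frac{k+1}k-\frac3{3k+1}<\frac1{2k}+\frac1{2(k+1)}-\frac3{3k+1}=\frac{1-k}{2k(k+1)(3k+1)}\le0.$$

Thus $1=\rho_0=\rho_1>\rho_2>\cdots$. In particular, $w_k(3)=1$ for $k\le2$ and $w_k(3)<1$ for $k\ge3$.

If $n\le2m$, sequences with all counts at most $2$ exist, and by (2) they are exactly the maximizers.

If $n>2m$, the largest count $a$ is at least $3$. Suppose another count $b$ satisfies $b\le a-2$. Replacing $(a,b)$ by $(a-1,b+1)$ adds $\log(\rho_b/\rho_{a-1})>0$ to the regret, which contradicts maximality. ■

**Theorem 4** *Let $n,m\ge2$ be integers. Then $\alpha=1/3$ minimizes the worst-case regret of $p_{B,\alpha}$ if and only if (4) holds, and in that case it is the only minimizer.*

**Proof** If $2\le m\le n-1$, then $m+3i\le4(n-1)$ for $1\le i\le n-1$, strictly so for $i=1$. Hence $S(n,m)>\sum_{i=1}^{n-1}i/(n-1)=n/2$. Condition (4) therefore forces $m\ge n$. The proof of Theorem 2 used only $m\ge n$ and (4), so it gives optimality and uniqueness.

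Now suppose that (4) fails. We show that the regret of every sequence that is worst-case at $t=3$ has a positive $t$-derivative there. There are finitely many sequences and their regrets are continuous in $t$, so a slightly smaller $t$ then has strictly smaller worst-case regret.

If $n\le2m$, Lemma 3 shows that such a sequence has regret (3) for some $d\le\lfloor n/2\rfloor$, and $g_d'(3)=(S(n,m)-d)/4>0$.

If $n>2m$, its counts are, up to order, those of the periodic sequence $1,2,\ldots,m,1,2,\ldots$ of length $n$. In that sequence the symbol in position $i+1$ has $\lfloor i/m\rfloor$ earlier occurrences. The derivative of (2) at $t=3$ is therefore

$$\sum_{i=0}^{n-1}\left(\frac{i/m}{1+3i/m}-\frac{\lfloor i/m\rfloor}{1+3\lfloor i/m\rfloor}\right).$$

All terms are nonnegative because $u/(1+3u)$ increases for $u\ge0$, and the term with $i=1$ is positive. ■

### 3.2. Asymptotics and numerical values

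For $n\ge2$, the sum $S(n,m)$ decreases to zero as $m$ grows. By Theorem 4, the alphabet sizes $m\ge2$ for which $1/3$ is optimal are exactly the integers from some threshold $m_n$ onward.

**Corollary 5** *As $n\to\infty$, the ratio $m_n/n$ tends to the unique positive solution $c^*\approx2.139$ of*

$$c\log\Bigl(1+\frac3c\Bigr)=\frac{15}8.$$

**Proof** For fixed $c>0$, convergence of Riemann sums gives

$$\frac{S(n,cn)}n\to I(c):=\int_0^1\frac{4u}{c+3u}\,du=\frac43-\frac{4c}9\log\Bigl(1+\frac3c\Bigr).$$

The function $I$ is continuous and decreases strictly from $4/3$ to $0$. The equation $I(c)=1/2$ thus has a unique solution $c^*$, and it rearranges to the stated equation. If $0<c_1<c^*<c_2$, then $S(n,c_1n)>\lfloor n/2\rfloor>S(n,c_2n)$ for all large $n$, so $c_1n<m_n\le\lceil c_2n\rceil$. ■

Table 1 sets the exact threshold beside the two sufficient conditions for small samples.

| $n$ | condition (1) | Theorem 2 | exact threshold $m_n$ |
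|---|---|---|---|
| 3 | 14 | 8 | 8 |
| 4 | 14 | 10 | 6 |
| 5 | 16 | 13 | 12 |
| 6 | 18 | 15 | 10 |

Table 1: The smallest alphabet size admitted by each condition.

## 4. Discussion

The optimality of $1/3$ and the two sequences that witness it are due to Jääsaari et al. (2018). Writing the regret as (2), in the variable $t=1/\alpha$, simplifies each of the three parts of their argument.

- **At $\alpha=1/3$.** Their Lemmas 1 and 2 use a cited trigamma inequality, the sign of a digamma expression and a repeated transformation of sequences. Our Lemma 1 is the integer case of their first inequality. It follows from a geometric series and bounds (2) term by term.
- **For $\alpha<1/3$.** Their Lemma 3 is a digamma computation. Here it is the observation that $m+it$ grows with $t$.
- **For $\alpha>1/3$.** Their Lemmas 4 and 5 combine an integral estimate, a rational bound on the logarithm, separate derivatives for even and odd $n$, and an inequality solved for $m$. Here the factor $1+t$ reduces the whole range to the endpoint $t=3$, where one application of Jensen's inequality finishes the proof. Theorem 4 shows that this reduction loses nothing.

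When $m<m_n$, the optimal hyperparameter can be computed with the algorithm of Jääsaari et al. (2018). It would be interesting to know whether (2) also leads to a simple description of its limit as a function of $m/n$.
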